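# Black-Box Stability Evaluation via Multiscale Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Cui, Li and Liu measure the stability of a model by the cheapest combination of data corruption and sub-population shift that raises its risk to a given level. Computing this criterion requires a global nonconvex maximization at every data point. We show that it can nevertheless be evaluated for every bounded measurable loss, from loss values alone, up to an error $\varepsilon$ and an exceptional set of inputs of mass $\delta$. For any known log-concave feature distribution, the number of queries is polynomial in $1/\varepsilon$ and $1/\delta$ and does not depend on the dimension. The result extends to densities with curvature bounded below. The exceptional set and the polynomial dependence on its mass are both unavoidable. As a consequence, the adversarial robustness of an arbitrary classifier is testable with a polynomial, dimension-free number of queries, although finding a single adversarial example can require a number proportional to the dimension.

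## 1 Introduction

A deployed model can fail because its inputs are corrupted or because some sub-populations become more frequent. Building on criteria for the second effect (Gupta and Rothenhäusler, 2023; Namkoong et al., 2022), Blanchet et al. (2024) measure both by one number: the least cost of moving and reweighting the data until the risk reaches a threshold.

Their dual formula makes the reweighting easy. The moving still requires maximizing the penalized loss around each sample. They solve this problem for piecewise linear convex losses, use gradient ascent for general nonlinear ones, and leave tree ensembles and Transformers for future work. Gradient ascent is justified when the penalized loss is concave (Sinha et al., 2018), but the problem is NP-hard for ReLU networks and tree ensembles (Katz et al., 2017; Kantchelian et al., 2016). This leaves the following question.

> **Q: Can the stability of an arbitrary model be evaluated efficiently from its predictions alone?**

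Existing results stop short of this. Yam and Lau (2026) reduce the 0/1 case to margins, which they bracket between attacks and certificates with no guarantee on the gap. Ashtiani et al. (2020) ask when adversarial risk can be estimated from queries, and show that it can be impossible even for simple classes. Randomized smoothing (Cohen et al., 2019) gives a one-sided certificate for a smoothed model. Monte Carlo proximal methods (Osher et al., 2023; Di et al., 2026) have bounds that depend on the dimension and are exponential in the inverse temperature. Computational concentration of measure (Etesami et al., 2020; Beigi et al., 2025) efficiently reaches any large set, but its guarantee is the worst-case isoperimetric distance rather than the distance to the given set.

We answer **Q** positively, with a guarantee of the kind used in surface-area testing (Kothari et al., 2014; Neeman, 2014). Our estimate lies between the stability of the model and its stability after a set of inputs of mass $\delta$ is discarded. We know of no earlier polynomial bound for this task, even for Gaussian data and allowing polynomial dependence on the dimension.

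The starting point is to treat a corruption as a rare sub-population. We add noise of variance $t/2$ to an input and then denoise it. A corruption of length $\rho$ then becomes an event of probability about $e^{-\rho^2/2t}$. This noise process is the proximal sampler (Lee et al., 2021), which Lange et al. (2026) use in robust learning. Its link to distance follows the small-time theory of diffusions and Schrödinger bridges (Hino and Ramírez, 2003; Léonard, 2014).

Sampling this event directly takes time exponential in $1/\varepsilon$. We avoid that cost in two steps. First, a typical optimal displacement is a good importance-sampling shift at every noise level, with a loss independent of the level and the dimension. Second, such a shift can be tracked from coarse to fine noise without accumulating error.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\gamma_\tau$ for the density of $\mathcal N(0,\tau I)$, and $\nu(f)=\int f\,d\nu$. The likelihood ratio of $\mathcal N(a,I)$ to $\mathcal N(0,I)$ is $L_a(\xi)=e^{\langle a,\xi\rangle-|a|^2/2}$. All sets and functions are Borel, and $C$ denotes an absolute constant that may change between occurrences.

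## 2 Black-Box Evaluation Framework

### 2.1 Stability criterion and access model

Let $(X,Y)\sim\mathbb P_0$ take values in $\mathbb R^d\times\mathcal Y$, with $\mathcal Y$ finite. Let $\ell:\mathbb R^d\times\mathcal Y\to[0,1]$ be the loss of the model. A *perturbation* is a pair $(X',W)$, jointly distributed with $(X,Y)$, such that $W\ge0$ and $\mathbb EW=1$. Its cost and risk are

$$\mathrm{cost}=\mathbb E\big[\theta_1W|X'-X|^2+\theta_2\phi(W)\big],\qquad \mathrm{risk}=\mathbb E[W\ell(X',Y)].$$

Here $\phi(w)=w\log w-w+1$ (KL) or $\phi(w)=(w-1)^2$ ($\chi^2$). The criterion of Blanchet et al. (2024) and its penalized form are

$$\mathfrak R(\ell,r)=\inf\{\mathrm{cost}:\mathrm{risk}\ge r\},\qquad \mathfrak R_{\bar h}(\ell,r)=\inf\{\mathrm{cost}+\bar h\,(r-\mathrm{risk})_+\}.$$

The parameter $\bar h\ge1$ caps the dual multiplier. Since $\mathfrak R(\ell,\cdot)$ is convex, the two quantities are equal whenever $\bar h\ge\mathfrak R(\ell,r')/(r'-r)$ for some $r'>r$. Put $\overline W=e^{\bar h/\theta_2}$ in the KL case and $\overline W=1+\bar h/(2\theta_2)$ in the $\chi^2$ case. This number bounds the optimal weights, and it equals $1$ when $\theta_2=\infty$.

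**Assumption 2.1.** The law of $X$ is at most $D\mu$, where $\mu=e^{-V}dx$ is a known probability measure and $V+\kappa|\cdot|^2/2$ is convex. The constants $D\ge1$ and $\kappa\ge0$ are known, and $V$ may take the value $+\infty$.

Every log-concave density has $\kappa=0$, regardless of its smoothness or conditioning. Every density with a $\kappa$-Lipschitz score is also covered. Nothing is assumed about the labels or the model.

A *query* evaluates $\ell$ at one point. A *step* is an elementary real operation, a standard random draw, or a draw from a denoising posterior

$$\mu_{w,\tau}(dz)\propto\gamma_\tau(w-z)\,\mu(dz),\qquad \kappa\tau\le\tfrac12 .$$

These posteriors are strongly log-concave and do not involve the model.

### 2.2 Main theorem and its interpretation

For $N\subset\mathbb R^d$, let $\ell^N(x,y)=\ell(x,y)\mathbf 1\{x\notin N\}$. This is the loss of the model that abstains on $N$.

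**Theorem 2.2 (Black-box evaluation).** *Let Assumption 2.1 hold, let $\varepsilon,\delta\in(0,\frac12)$, and put*

$$\mathsf N=\left(\frac{D\,|\mathcal Y|\,\bar h\,\overline W\,e^{\kappa\bar h/\theta_1}}{\varepsilon\delta}\right)^{C}.$$

*There is an algorithm using at most $\mathsf N$ samples from $\mathbb P_0$, $\mathsf N$ queries and $d^C\mathsf N$ steps with the following property. For every $\ell$ there is a set $N$ with $\mu(N)\le\delta$ such that, with probability at least $1-\delta$, its output satisfies*

$$\mathfrak R_{\bar h}(\ell,r)-\varepsilon\ \le\ \widehat{\mathfrak R}(r)\ \le\ \mathfrak R_{\bar h}(\ell^N,r)+\varepsilon\qquad\text{for all }r\in[0,1].\tag{2.1}$$

**Remark 2.3 (What the output certifies).** The first inequality says that a small output is not a false alarm. The second gives a certificate for the original model. Consider any perturbation whose weighted feature law $\mathbb E[W\mathbf 1\{X'\in\cdot\}]$ is at most $M\mu$. If its risk is at least $r+M\delta$, then its risk under $\ell^N$ is at least $r$, so it costs at least $\widehat{\mathfrak R}(r)-\varepsilon$. Thus one can certify against all shifts of likelihood ratio at most $M$ at a cost polynomial in $M$.

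### 2.3 Computation

After rescaling, the inner problem is to compute

$$Tg(x)=\sup_{z}\Big\{g(z)-\tfrac12|x-z|^2\Big\},\qquad g:\mathbb R^d\to[0,1].$$

**Theorem 2.4 (The inner problem).** *For $\mu$ as in Assumption 2.1 and $\varepsilon,\delta\in(0,\frac12)$, there is an algorithm $x\mapsto\widehat T(x)\in[0,1]$ using $(e^\kappa/\varepsilon\delta)^C$ queries and $(de^\kappa/\varepsilon\delta)^C$ steps with the following property. For every $g$ there is a set $N$ with $\mu(N)\le\delta$ such that*

$$T(g\mathbf 1_{N^c})(X)-\varepsilon\le\widehat T(X)\le Tg(X)$$

*with probability at least $1-\delta$ over $X\sim\mu$ and the algorithm's randomness.*

The algorithm has four ingredients. Proofs are in Appendix A and pseudo-code is in Appendix B.

**Noising and denoising.** For a *scale* $\alpha\ge\sqrt{1+\kappa}$, set

$$t=\frac1{1+\alpha^2},\qquad s=\frac t2,\qquad t'=t-t^2=\alpha^2t^2,\qquad q_\tau=\mu*\gamma_\tau .$$

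Then $s\le t'$ and $(1+\kappa)s\le\frac12$. Given $x,\xi\in\mathbb R^d$, let $B$ be a Brownian bridge from $0$ to $B_{t'}=\sqrt{t'}\,\xi$, and solve

$$U_s=x+B_s,\qquad dU_\tau=\nabla\log q_{t-\tau}(U_\tau)\,d\tau+dB_\tau\quad(s\le\tau\le t').\tag{2.2}$$

Finally draw $Z_\alpha(x,\xi)\sim\mu_{U_{t'},t^2}$. If $\xi\sim\mathcal N(0,I)$, then $B$ is a Brownian motion and (2.2) is the time reversal of the heat flow. In that case $Z_\alpha$ has law $\mu_{U_s,s}$ given $U_s$.

**Optimal displacements are good shifts.** An *oracle* $\Xi$ returns a nonnegative random value $\Xi(\xi)$, independently at each call. Call $a$ an *$H$-witness* for $\Xi$ if

$$\mathbb P_{\xi\sim\mathcal N(a,I)}\big(\Xi(\xi)\ge e^{-H}L_a(\xi)\big)\ge e^{-H}.$$

Put $\lambda(x,z)=g(z)-\frac12|x-z|^2$. A pair $(x,z)$ is *$H$-good at scale $\alpha$* if $\alpha(z-x)$ is an $H$-witness for

$$\xi\mapsto\exp\big([g(Z_\alpha(x,\xi))-\lambda(x,z)]/t\big).$$

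An *$M$-regular plan* is a compactly supported probability measure $\pi(dx,dz)$ that is optimal for the quadratic cost, has both marginals at most $M\mu$, and satisfies $|x-z|^2\le2$ almost surely.

**Proposition 2.5.** *Let $\pi$ be $M$-regular and let $H\ge C(1+\kappa+\log M)$. For every $g$ and every scale, the $H$-good pairs have positive $\pi$-measure.*

The important feature is that $H$ depends on neither $d$ nor $t$.

**Removing the dimension.** Let $G$ be a $d\times k$ standard Gaussian matrix. We use the substitution $\xi=G\zeta/|\zeta|$ of Ghazi et al. (2018), and show that it preserves witnesses.

**Proposition 2.6.** *Let $H\ge C$ and $k=\lceil e^{12H}\rceil$. Let $a$ be an $H$-witness for $\Xi$ with $|a|^2\le e^H$. With probability at least $1-e^{-2H}$, the vector $\bar a=G^\top a/\sqrt k$ satisfies $|\bar a|^2\le|a|^2+1$ and is an $(H+4)$-witness for $\zeta\mapsto\Xi(G\zeta/|\zeta|)$.*

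**Tracking a witness across scales.**

**Proposition 2.7.** *Let $\Xi_0,\dots,\Xi_J$ be oracles on $\mathbb R^k$, and let $H\ge\max(J,10)$. Algorithm 1 uses $(ke^H)^C$ calls and steps. Each of the following holds with probability at least $1-e^{-H}$.*

1. *It rejects if $\mathbb E\,\Xi_j(\zeta)\le e^H$ for $\zeta\sim\mathcal N(0,I)$ and all $j$.*
2. *It accepts if, for some $a_0$ with $|a_0|^2\le H$, the vector $2^ja_0$ is an $H$-witness for $\Xi_j$ for every $j<J$, and $2^Ja_0$ is an $H$-witness for $e^{-6H}\Xi_J$.*

At each scale the algorithm either finds enough mass to accept, or knows that the witness carries a noticeable share of the mass it sees. In the second case it relocates the witness with an accuracy that does not depend on its previous error.

### 2.4 Two classes of losses

**0/1 loss.** For a classifier $f:\mathbb R^d\to\mathcal Y$, let $\mathrm{Adv}_\rho(f)=\mathbb P_0(\operatorname{dist}(X,\{f\ne Y\})<\rho)$. Here abstention can be replaced by an ordinary nearby classifier.

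**Corollary 2.8 (Robustness is testable).** *Let Assumption 2.1 hold, with $\rho>0$ and $\varepsilon,\delta\in(0,\frac12)$. Using $(D|\mathcal Y|e^{\kappa\rho^2}/\varepsilon\delta)^C$ samples and queries, one can compute $\widehat A$ with the following property. For every $f$ there is a classifier $f'$ with $\mu(f'\ne f)\le\delta$ such that, with probability at least $1-\delta$,*

$$\mathrm{Adv}_{(1-\varepsilon)\rho}(f')-\varepsilon\le\widehat A\le\mathrm{Adv}_\rho(f)+\varepsilon .$$

**Smooth losses.** A one-sided bound on the weighted Laplacian removes the exceptional set. No concavity is needed.

**Corollary 2.9.** *In Theorem 2.2, suppose also that $V\in C^1(\mathbb R^d)$, that $\ell(\cdot,y)\in C^2$, and that $\Delta\ell-\langle\nabla V,\nabla\ell\rangle\ge-\Lambda$ for a known $\Lambda\ge0$. Then $\sup_{r\in[0,1]}|\widehat{\mathfrak R}(r)-\mathfrak R_{\bar h}(\ell,r)|\le2\varepsilon$ can be achieved with probability $1-\delta$, at the same cost with $\kappa+\Lambda$ in place of $\kappa$.*

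## 3 Limits on stylized examples

The following three examples have $\kappa=0$ and $D=1$. The lower bounds hold for algorithms that succeed with probability $2/3$.

**(i) The exceptional set is necessary, and (2.1) needs $\Omega(1/\delta)$ queries.** Let $\mu$ be uniform on $[0,1]$. Take $\theta_1=\bar h=1$, $\theta_2=\infty$, $r=\frac12$, $\varepsilon=\frac1{10}$ and $\delta\le\frac18$. Split $[0,1]$ into ten equal blocks, and each block into $m=\lfloor1/(8\delta)\rfloor$ equal cells. Let $\ell_i$ be the indicator of the union of the $i$-th cells.

A set of mass $\delta$ contains at most one cell. Moving points within the other nine blocks gives $\mathfrak R_1(\ell_i^N,\frac12)\le\frac1{100}$, whereas $\mathfrak R_1(0,\frac12)=\frac12$. Distinguishing $0$ from a random $\ell_i$ takes at least $m/3$ queries. Letting $m\to\infty$ shows that no finite budget works with $N=\emptyset$.

**(ii) A power of $\overline W$ is necessary in the KL case.** Let $Y\in\{0,1\}$ be independent of $X$, and let $\ell(x,y)=y$. If $\mathbb P_0(Y=1)=0$, then $\mathfrak R_{\bar h}(\ell,\frac12)=\bar h/2$. If $\mathbb P_0(Y=1)=p:=\overline W^{-1/2}\le\frac12$, then reweighting $\{Y=1,X\notin N\}$ to mass $\frac12$ costs at most $\frac{\theta_2}2\log\frac1p=\bar h/4$. For $\varepsilon<\frac18$ the algorithm must distinguish these cases, which takes $\Omega(\overline W^{1/2})$ samples.

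**(iii) Finding a corruption needs $\Omega(d)$ queries.** Let $X\sim\mathcal N(0,I_d)$ and $\ell(z)=\mathbf 1\{\langle e,z\rangle\ge0\}$, with $e$ uniform on the sphere. With constant probability $\langle e,X\rangle\in[-1,-\frac12]$, so an error lies within distance $1$. On this event, an error $z$ within distance $2$ must satisfy $\langle e,z-X\rangle\ge\frac12$. Given $X$ and its random seed, an algorithm making $n$ queries has at most $2^n$ outputs. Each output within distance $2$ satisfies this inequality with probability at most $e^{-d/32}$. So stability can be evaluated with far fewer queries than an attack needs.

## 4 Closing Remarks

Up to an exceptional set, the query cost of stability evaluation depends on neither the dimension nor the structure of the model. The result has several limitations. The exponent $C$ is large, so this is a complexity theorem rather than a practical method. The reference measure must be known through its denoising posteriors. The set $N$ and the classifier $f'$ are shown to exist but are not computed. We also do not know whether the exponential dependence on $\kappa$ is necessary.

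## A Proofs

### A.1 Preliminaries

Let $\kappa\tau\le\frac12$. The posterior $\mu_{w,\tau}$ is $(1/\tau-\kappa)$-strongly log-concave. Its mean is $m_\tau(w)=w+\tau\nabla\log q_\tau(w)$, and $\nabla m_\tau=\operatorname{Cov}(\mu_{w,\tau})/\tau$. The Brascamp–Lieb variance inequality gives

$$0\preceq\nabla m_\tau\preceq(1+2\kappa\tau)I,\qquad -\tau^{-1}I\preceq\nabla^2\log q_\tau\preceq2\kappa I.\tag{A.1}$$

Exponential tilts of a posterior are again posteriors, so their covariance is at most $2\tau I$. Hence

$$\log\mu_{w,\tau}\big(e^{\langle c,\,\cdot\,-m_\tau(w)\rangle}\big)\le\tau|c|^2.\tag{A.2}$$

Abbreviate $\mu_w=\mu_{w,s}$ and $q=q_s$, and put $\beta=(1-\kappa s)/(2s)$. The Prékopa–Leindler inequality gives Maurey's (1991) property $(\tau)$:

$$\psi(z)-\varphi(x)\le\tfrac12|x-z|^2\ \text{ for all }x,z\quad\Longrightarrow\quad\mu_w(e^{\beta\psi})\,\mu_w(e^{-\beta\varphi})\le1.\tag{A.3}$$

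Let $X\sim\mu$ and $\xi\sim\mathcal N(0,I)$ be independent. Given $U_s=w$, the points $X$ and $Z_\alpha(X,\xi)$ are independent with law $\mu_w$. Apply (A.3) with $\psi=g$ and $\varphi=Tg$. Since $1/t-\beta=\kappa/2$ and $g,Tg\in[0,1]$,

$$\mathbb E\exp\big([g(Z_\alpha(X,\xi))-Tg(X)]/t\big)\le e^{\kappa/2}.\tag{A.4}$$

We also use two facts about couplings.

- A normalized restriction of an optimal plan is optimal (Villani, 2009, Theorem 4.6).
- For Borel $E\subset\mathbb R^d\times\mathbb R^d$, the supremum of $\pi(E)$ over couplings of $\mu$ with itself equals the infimum of $\mu(N_1)+\mu(N_2)$ over covers $E\subset(N_1\times\mathbb R^d)\cup(\mathbb R^d\times N_2)$ (Kellerer, 1984).

**Lemma A.1.** *Let $f_0,f_1:\mathbb R^d\to[0,1]$ and $\Psi(x,z)=f_1(z)-f_0(x)-\frac12|x-z|^2$. For $\varepsilon,\delta\in(0,1)$, at least one of the following holds.*

1. *There is $N$ with $\mu(N)\le\delta$ such that $\Psi\le\varepsilon$ on $N^c\times N^c$.*
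2. *Some $4/(\varepsilon\delta)$-regular plan is concentrated on $\{\Psi\ge\varepsilon/2\}$.*

*Proof.* Suppose the first statement fails. By Kellerer's theorem, some self-coupling of $\mu$ gives mass at least $\delta/2$ to a compact subset of $\{\Psi>\varepsilon\}$. Its normalized restriction has marginals at most $2\mu/\delta$.

Replace this restriction by an optimal plan with the same marginals. The mean of $\Psi$ does not decrease, so it is at least $\varepsilon$. Since $\Psi\le1$, the set $\{\Psi\ge\varepsilon/2\}$ has mass at least $\varepsilon/2$. Condition on this set, on which $|x-z|^2\le2$. ∎

### A.2 Proof of Proposition 2.5

For $p=(x,z)$, write $\bar x=(x+z)/2$ and $u=(z-x)/2$, so that $|u|^2\le\frac12$ on the plan. Draw $p\sim\pi$ and then $w\sim\mathcal N(\bar x,sI)$. Let $\tilde q$ be the density of $w$. Let $p'$ be a conditionally independent copy of $p$ given $w$, and mark quantities computed from $(p',w)$ by a prime.

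The first lemma says that a noisy midpoint determines the displacement up to $O(\sqrt s)$, although the noise has length about $\sqrt{sd}$. Its density bound is a standard consequence of displacement convexity.

**Lemma A.2.** *We have $\mathbb E|u-u'|^2\le4s(\kappa+2\log M)$. Moreover, the law of $\bar x$ is at most $e^{\kappa/4}M\mu$.*

*Proof.* Take Kantorovich potentials on the compact supports of the marginals, so that $\psi(z)-\varphi(x)\le\frac12|x-z|^2$ with equality $\pi$-a.s. Extend them by $\psi=-\infty$ and $\varphi=+\infty$. Define

$$\Theta=\beta\psi(z)-\frac{|u|^2}{2s}+\frac{\langle w-\bar x,u\rangle}s .$$

On the plan, $\beta(\psi(z)-\varphi(x))=|u|^2/s-\kappa|u|^2$. Expanding the Gaussians gives

$$e^{\Theta}\gamma_s(w-\bar x)=e^{\beta\psi(z)}\gamma_s(w-z),\qquad e^{-\Theta}\gamma_s(w-\bar x)=e^{\kappa|u|^2-\beta\varphi(x)}\gamma_s(w-x).$$

The marginal bounds and (A.3) now give, for each $w$,

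$$\iint e^{\Theta'-\Theta}\gamma_s(w-\bar x)\gamma_s(w-\bar x')\,\pi(dp)\pi(dp')\le e^{\kappa/2}M^2q(w)^2.\tag{A.5}$$

By symmetry, we may replace $e^{\Theta'-\Theta}$ by $\cosh(\Theta'-\Theta)\ge1$. Thus $\tilde q\le e^{\kappa/4}Mq$, and letting $s\to0$ proves the second claim.

For the first claim, fix $p,p'$ and put $v=u'-u$ and $o=(\bar x+\bar x')/2$. Then $\Theta'-\Theta=c+\langle w-o,v\rangle/s$ with $c$ independent of $w$, and

$$\gamma_s(w-\bar x)\gamma_s(w-\bar x')=\gamma_{2s}(\bar x-\bar x')\gamma_{s/2}(w-o).$$

Completing the square gives

$$\int\cosh(\Theta'-\Theta)\frac{\gamma_{s/2}(w-o)}{q(w)}dw=e^{|v|^2/4s}\int\frac{\gamma_{s/2}(w-o)}2\left[\frac{e^c}{q(w+v/2)}+\frac{e^{-c}}{q(w-v/2)}\right]dw.$$

By the AM–GM inequality and (A.1), the bracket is at least $2e^{-\kappa|v|^2/4}/q(w)\ge2e^{-\kappa/2}/q(w)$. Divide (A.5) by $q(w)$, integrate over $w$, and insert this bound. We obtain

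$$\mathbb E\left[e^{|u-u'|^2/4s}\,\frac{\tilde q(w)}{q(w)}\right]\le e^\kappa M^2 .$$

Jensen's inequality finishes the proof, since $\mathbb E\log(\tilde q(w)/q(w))\ge0$. ∎

For fixed $w$, let $S_b$ be the joint law of $(B_\tau-B_s)_{s\le\tau\le t'}$ and the output $Z$, when $U_s=w$ and $B$ is a Brownian motion with constant drift $b$. For a probability measure $\nu=F\mu_w$ with $F$ bounded, let $\hat\nu=F(Z)S_0$. Under $\hat\nu$ the output has law $\nu$.

**Lemma A.3.** *If $|u|^2\le\frac12$, then*

$$\tfrac12\mathrm{KL}(\hat\nu\,\|\,S_{u/s})\le\mathrm{KL}(\nu\|\mu_w)-\frac{\langle u,\operatorname{mean}(\nu)-m_s(w)\rangle}s+\frac{|u|^2}{2s}+2\kappa+4 .$$

*Proof.* Put $b=u/s$. Expectations are under $\hat\nu$, and time integrals are over $[s,t']$. Let $\mathcal D$ be the expected relative entropy of the law of $Z$ given the path, with respect to $\mu_{U_{t'},t^2}$. By the chain rule and Föllmer's entropy formula (see Lehec, 2013), $B$ has an adapted drift $A$ under $\hat\nu$ with

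$$\mathrm{KL}(\nu\|\mu_w)=\tfrac12\mathbb E\!\int|A|^2+\mathcal D,\qquad\mathrm{KL}(\hat\nu\|S_b)=\tfrac12\mathbb E\!\int|A-b|^2+\mathcal D .$$

Under $S_0$, the process $m_{t-\tau}(U_\tau)$ is a martingale with differential $\Gamma\,dB$, where $\Gamma=\nabla m_{t-\tau}(U_\tau)$. Therefore

$$\langle b,\operatorname{mean}(\nu)-m_s(w)\rangle=\mathbb E\!\int\langle b,\Gamma A\rangle+\mathbb E\langle b,Z-m_{t^2}(U_{t'})\rangle .$$

The last term is at most $\mathcal D/2+2t^2|b|^2$, by the entropy inequality and (A.2) with $c=2b$.

By (A.1), $0\preceq\Gamma\preceq(1+\eta)I$ with $\eta=2\kappa s\le1$. For such matrices,

$$\tfrac12|A|^2-\langle b,\Gamma A\rangle+\tfrac12|b|^2\ge\tfrac14|A-b|^2-2\eta|b|^2 .$$

To verify this, diagonalize $\Gamma$ and check the extreme eigenvalues $0$ and $1+\eta$. Combine these estimates, using $t'-s\le s$. The total error is at most $(2\eta s+2t^2)|b|^2=(4\kappa+8)|u|^2\le2\kappa+4$. ∎

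We now prove the proposition. Let $\nu_w^+$ and $\nu_w^-$ be the conditional laws of $z$ and $x$ given $w$. By compactness and the marginal bounds, both have bounded densities with respect to $\mu_w$. Write $F_w=d\nu_w^+/d\mu_w$ and

$$R=\frac{\gamma_s(w-\bar x)}{\gamma_s(w-z)}=\exp\Big(\frac{|u|^2}{2s}-\frac{\langle w-\bar x,u\rangle}s\Big).$$

Since the second marginal is at most $M\mu$,

$$\mathbb E[F_w(z)/R]\le M\int q(w)\,\mu_w(F_w)\,dw=M.\tag{A.6}$$

Jensen's inequality gives $\mathbb E\,\mathrm{KL}(\nu_w^+\|\mu_w)\le\mathbb E|u|^2/(2s)+\log M$. The same bound holds for $\nu_w^-$.

Apply Lemma A.3 to $(\nu_w^+,u)$ and to $(\nu_w^-,-u)$, and add the two inequalities. The two means differ by $2\mathbb E[u'\mid w]$, and $\mathbb E|u-u'|^2=2\mathbb E|u|^2-2\mathbb E\langle u,u'\rangle$. Dropping one nonnegative entropy and using Lemma A.2,

$$\mathbb E\,\mathrm{KL}(\hat\nu_w^+\|S_{u/s})\le\frac{2\,\mathbb E|u-u'|^2}s+4\log M+8\kappa+16\le H_1:=20\log M+16\kappa+16.\tag{A.7}$$

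Given $p$, consider two laws for the path and the output.

- Under $\mathbb S_p$, the motion $B$ has drift $u/s$ on all of $[0,t']$. Then $\xi=B_{t'}/\sqrt{t'}\sim\mathcal N(a,I)$ with $a=\alpha(z-x)$, and $w=x+B_s\sim\mathcal N(\bar x,sI)$.
- Under $\mathbb Q_p$, the path is the same up to time $s$ and then follows $\hat\nu_w^+$.

We realize $\mathbb Q_p$ jointly with $(p,w,p')$ so that $Z=z'$. The density $\varrho=d\mathbb Q_p/d\mathbb S_p$ satisfies

$$\log L_a(\xi)=\frac{|u|^2}s-\log R+\log F_w(z')-\log\varrho.\tag{A.8}$$

Indeed, the likelihood ratio of the constant drift is $e^{|u|^2/s}/R$ on $[0,s]$, and $F_w(z')/\varrho$ on $[s,t']$.

Consider the following four events.

- $g(z')/t-\log R'\ge g(z)/t-\log R$. This has probability at least $\frac12$, by exchangeability.
- $F_w(z')\le16MR'$. This fails with probability at most $\frac1{16}$, by (A.6).
- $\varrho\ge\frac1{16}$. This fails with probability at most $\frac1{16}$.
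- $\log\varrho\le8(H_1+1)$. This fails with probability at most $\frac18$, because (A.7) gives $\mathbb E(\log\varrho)_+\le H_1+1$.

All four hold with probability at least $\frac14$. Since $|u|^2/s=|x-z|^2/(2t)$, the first three and (A.8) imply

$$g(Z)/t-\log L_a(\xi)\ge\lambda(x,z)/t-\log(256M).$$

By the fourth, the $\mathbb S_p$-probability of this inequality, averaged over $p\sim\pi$, is at least $\frac14e^{-8(H_1+1)}$. So a set of pairs of positive measure is $H$-good. ∎

### A.3 Proof of Proposition 2.6

Put $b=2|a|^2+2H$ and

$$\psi(\xi)=\mathbb P\big(\Xi(\xi)\ge e^{-H}L_a(\xi)\big)\,\mathbf 1\{|\langle a,\xi\rangle|\le b\}.$$

Under $\mathcal N(a,I)$ the indicator vanishes with probability at most $2e^{-4H}$. Thus $p:=\mathbb E_{\mathcal N(a,I)}\psi\ge e^{-H}/2$.

Let $\Phi(G)=\mathbb E_e[(L_a\psi)(Ge)]$, with $e$ uniform on the unit sphere of $\mathbb R^k$. Then $\mathbb E\Phi=p$. For two unit vectors with inner product $\rho$, the Gaussian vectors $\xi_i=Ge_i$ are $\rho$-correlated. A Gaussian change of measure gives

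$$\mathbb E\prod_{i=1}^2(L_a\psi)(\xi_i)=e^{\rho|a|^2}\,\mathbb E\prod_{i=1}^2\psi\big(\xi_i+(1+\rho)a\big)\le e^{\rho|a|^2}\big(p^2+|\rho|(1+|a|)\big).$$

For the inequality, the covariance of the two factors is at most $|\rho|$ by Hermite expansion. The extra shift $\rho a$ changes each mean by at most $|\rho||a|/2$.

For independent uniform $e_1,e_2$, we have $\mathbb E\rho^2=1/k$ and $\mathbb Ee^{c\rho}\le e^{c^2/2k}$. Hence

$$\operatorname{Var}\Phi\le e^{|a|^4/2k}-1+e^{|a|^4/k}(1+|a|)/\sqrt k\le e^{-5H}.$$

Also, $|\bar a|^2$ has mean $|a|^2$ and variance $2|a|^4/k$. By Chebyshev's inequality, with probability at least $1-e^{-2H}$,

$$\Phi\ge e^{-H}/4\qquad\text{and}\qquad\big||\bar a|^2-|a|^2\big|\le1.$$

Fix such a $G$. For $\zeta\sim\mathcal N(0,I_k)$, the event $\big||\zeta|/\sqrt k-1\big|\le2/\sqrt k$ has probability at least $\frac12$ and is independent of $\xi=G\zeta/|\zeta|$. Moreover, $\langle\bar a,\zeta\rangle=\langle a,\xi\rangle|\zeta|/\sqrt k$ and $k\ge16b^2$. On this event, therefore, $|\log L_{\bar a}(\zeta)-\log L_a(\xi)|\le1$ whenever $\psi(\xi)>0$. It follows that

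$$\mathbb P_{\zeta\sim\mathcal N(\bar a,I)}\big(\Xi(\xi)\ge e^{-H-1}L_{\bar a}(\zeta)\big)\ge\frac{\Phi}{2e}\ge e^{-H-4}.\qquad∎$$

### A.4 Proof of Proposition 2.7

We use the notation of Algorithm 1. Since $0\le\omega\le K$, each estimate of $m$ is within $1$ of its value except with probability $e^{-10H}$. We always have $m\le\mathbb E_{\mathcal N(0,I)}\Xi_j$, which proves part 1.

For part 2, write $a=2^ja_0$. We maintain the invariant that, unless the algorithm has already accepted,

$$\text{some }c\in\mathcal C\text{ satisfies }|c-a|^2\le900H.$$

It holds at $j=0$.

**The witness is visible.** Under $\mathcal N(a,I)$, the mean of $L_a/L_c$ is $e^{|a-c|^2}$. Thus $L_a/\bar L\le ne^{902H}$ except with probability $e^{-2H}$. Put $\beta_j=e^{-H}$ for $j<J$ and $\beta_J=e^{5H}$. Intersecting with the witness event, and recalling $K=ne^{907H}$, gives a function $\psi\in[0,1]$ such that

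$$\mathbb E[\omega\mid\zeta]\,\bar L(\zeta)\ge\beta_j\psi(\zeta)L_a(\zeta),\qquad\mathbb E_{\mathcal N(a,I)}\psi\ge e^{-2H}.\tag{A.9}$$

In particular, $m\ge\beta_je^{-2H}$. At $j=J$ this gives $m\ge e^{3H}$, and the algorithm accepts. If $j<J$ and it does not accept, then $e^{-3H}\le m\le e^{2H}$.

**The witness can be relocated.** Let $\mathbb Q$ be the law of a Brownian bridge $(\zeta_\tau)_{\tau\le1}$ from $0$ to an endpoint with density $\mathbb E[\omega\mid\zeta]\bar\gamma(\zeta)/m$. Its Föllmer drift is

$$b_\tau=\frac{\mathbb E_{\mathbb Q}[\zeta_1\mid\zeta_\tau]-\zeta_\tau}{1-\tau},$$

which equals (B.1) by Bayes' rule.

Let $\mathbb W_a$ be the law of Brownian motion with drift $a$. Let $R_\tau$ be the density of $\mathbb Q$ with respect to $\mathbb W_a$ up to time $\tau$. It is the stochastic exponential with integrand $b_\tau-a$. Therefore $R_\tau^{1/2}\exp(\frac18\int_0^\tau|b-a|^2)$ is a positive local martingale, and

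$$\mathbb E_{\mathbb W_a}\big[R_{1/2}^{1/2}\,e^{I/8}\big]\le1,\qquad I=\int_0^{1/2}|b_\tau-a|^2d\tau .$$

By (A.9), the measure $\sigma=e^{-3H}\psi(\zeta_1)\mathbb W_a$ lies below both $\mathbb Q$ and $\mathbb W_a$, and has mass at least $e^{-5H}$. Its density up to time $\frac12$ is at most $\min(1,R_{1/2})\le R_{1/2}^{1/2}$. Hence $\sigma(I>48H)\le e^{-6H}$, and

$$\mathbb Q(I\le48H)\ge e^{-5H}-e^{-6H}.$$

Now let $\tau$ be uniform on $[0,\frac12]$. By Markov's inequality, $|b_\tau-a|^2\le192H$ with probability at least $e^{-7H}$. This bound does not involve $K$, $n$ or the previous error.

**The drift can be estimated.** The density of $\zeta_\tau$ under $\mathbb Q$, relative to its law under the mixture, is $\bar{\mathbb E}[\omega\mid\zeta_\tau]/m$. So $\bar{\mathbb E}[\omega\mid\zeta_\tau]\ge e^{-8H}m\ge e^{-11H}$, except with $\mathbb Q$-probability $e^{-8H}$. The variables averaged in (B.1) have second moments at most $K^2(k+4^JH)$.

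Thus $(ke^H)^C$ draws give $|\hat b-b_\tau|\le1$, except with probability $e^{-10H}$. The rejection sampler accepts each proposal with probability $m/K$, so it finishes within the same budget with the same confidence.

Each repetition therefore gives $|\hat b-a|\le\sqrt{192H}+1\le15\sqrt H$ with probability at least $e^{-8H}$. In that case $|2\hat b-2a|^2\le900H$, and projection onto a ball containing $2a$ preserves this bound. All $n$ repetitions fail with probability at most $\exp(-e^{2H})$. A union bound over the $J+1$ levels completes the proof. ∎

### A.5 Proof of Theorem 2.4

Run Algorithm 2, first with exact draws of $Z_\alpha$. For $C_1$ large enough, its parameters satisfy $J\le H$ and $2\alpha_J^2\le e^H$. The query bound then follows from Proposition 2.7.

**Upper bound.** For each $\zeta\ne0$, the vector $G\zeta/|\zeta|$ is standard Gaussian. By (A.4) and Markov's inequality, the following holds except with probability $(J+1)e^{\kappa/2-H'}$ over $(X,G)$: all the oracles for all $\lambda\ge Tg(X)$ have mean at most $e^{H'}$. Part 1 of Proposition 2.7 and a union bound over the grid give $\mathbb P(\widehat T(X)>Tg(X))\le\delta/4$.

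**Lower bound.** Let $F(x)$ be the largest grid value $\lambda$ with $\mathbb P(\widehat T(x)\ge\lambda)\ge1-\delta/4$. We claim that a pair with $\lambda(x,z)\ge F(x)+\varepsilon/2$ cannot be $H$-good at all the scales $\alpha_0,\dots,\alpha_J$.

Suppose it is, and take the grid value $\lambda=F(x)+\varepsilon/4$. Note that $|z-x|^2\le2$. Apply Proposition 2.6 at every scale. Except with probability $(J+1)e^{-2H}$, the vectors

$$2^j\alpha_0\,G^\top(z-x)/\sqrt k$$

are $H'$-witnesses for $e^{-\varepsilon/(4t_j)}\Xi_j$, and the first has squared norm at most $2(1+\kappa)+1\le H'$. Since $\varepsilon/(4t_J)\ge6H'$, part 2 of Proposition 2.7 applies. So $\lambda$ is accepted with probability at least $1-\delta/4$. This contradicts the definition of $F(x)$ and proves the claim.

Apply Lemma A.1 with $f_0=F$, $f_1=g$ and parameters $\varepsilon,\delta/2$. Suppose its second alternative holds. By the claim, at some scale a fraction at least $1/(J+1)$ of the plan is not $H$-good. Conditioning on this part gives an $8(J+1)/(\varepsilon\delta)$-regular plan whose good pairs have measure zero. For $C_1$ large enough, this contradicts Proposition 2.5.

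Hence there is $N$ with $\mu(N)\le\delta/2$ such that $T(g\mathbf 1_{N^c})\le F+\varepsilon$ outside $N$. Since $\widehat T(x)\ge F(x)$ with probability at least $1-\delta/4$, the total failure probability is at most $\delta$.

**Running time.** It remains to simulate (2.2) with posterior draws. The path $P=U-B$ solves $\dot P_\tau=\nabla\log q_{t-\tau}(P_\tau+B_\tau)$ with $P_s=x$. By (A.1), this field is $t^{-2}$-Lipschitz and has one-sided Lipschitz constant $2\kappa$.

Use a time grid of mesh $\eta\le t^4$. In cell $i$, draw a uniform time $\tau_i$, put $w_i=\hat P_i+B_{\tau_i}$, draw $Z_i\sim\mu_{w_i,t-\tau_i}$, and set

$$\hat P_{i+1}=\hat P_i+\eta\,\frac{Z_i-w_i}{t-\tau_i}.$$

Given $B$ and $\hat P_i$, the mean increment is the integral of the field over the cell with $P$ frozen at $\hat P_i$. The posterior variance is at most $2d(t-\tau_i)$. Conditionally on $B$, the errors $e_i$ at the grid points therefore satisfy

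$$\mathbb E|e_{i+1}|^2\le\big(1+C(1+\kappa)\eta\big)\mathbb E|e_i|^2+C\eta\Big(\int_{\text{cell }i}|\dot P|^2+\frac{\eta d}{t^2}\Big).$$

Since $(1+\kappa)s\le\frac12$, the final mean square error is at most $C\eta(\int|\dot P|^2+d/t)$. By Gronwall's inequality,

$$\int|\dot P|^2\le Ct^{-C}\Big(\int|\nabla\log q_{t-\tau}(x)|^2d\tau+\sup_\tau|B_\tau|^2\Big).$$

The Fisher information of $q_\tau$ is at most $d/\tau$, so (A.1) gives $\mathbb E_\mu|\nabla\log q_\tau|^2\le4d/\tau$. Every call has $|\xi|\le\|G\|$. Thus, outside an event of probability $\delta$ in $(X,G)$, the expectation of $\int|\dot P|^2$ is polynomially bounded for every call.

Finally, (A.2) and Pinsker's inequality give $\mathrm{TV}(\mu_{w,t^2},\mu_{w',t^2})\le|w-w'|/t$. A polynomially small $\eta$ therefore couples the simulated and exact runs except with probability $2\delta$. Replacing $\delta$ by $\delta/3$ finishes the proof. ∎

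### A.6 Proof of Theorem 2.2

Define

$$\ell_h(x,y)=\sup_z\{h\ell(z,y)-\theta_1|x-z|^2\},\qquad\mathcal E(F)=\sup_{W\ge0,\ \mathbb EW=1}\mathbb E[WF-\theta_2\phi(W)].$$

The capped form of the dual of Blanchet et al. (2024) is

$$\mathfrak R_{\bar h}(\ell,r)=\max_{0\le h\le\bar h}\big\{hr-\mathcal E(\ell_h(X,Y))\big\}.\tag{A.10}$$

It needs no continuity of $\ell$. The Lagrangian is affine in $h\in[0,\bar h]$ and in the law of a finite-cost perturbation, so Ky Fan's minimax theorem applies. The supremum defining $\ell_h$ is over continuous functions of $x$, so it reduces to a countable supremum and has measurable near-maximizers. For $r\in[0,1]$, the objective in (A.10) is $1$-Lipschitz in $h$.

For $F\in[0,\bar h]$, the optimal weight is $e^{F/\theta_2}/\mathbb Ee^{F/\theta_2}$ in the KL case. In the $\chi^2$ case it is $(1+(F-c)/(2\theta_2))_+$ for some $c\ge0$. Both are at most $\overline W$. Hence, for $F,F'\in[0,\bar h]$ and $\eta\ge0$,

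$$\mathcal E(F)\le\mathcal E(F')+\eta+\overline W\,\mathbb E(F-F'-\eta)_+.\tag{A.11}$$

In particular, $\mathcal E$ is a $\overline W$-Lipschitz function of the law of $F$ in the 1-Wasserstein distance.

Take a grid $\mathcal H\subset[0,\bar h]$ of mesh $\varepsilon/4$. For each $y$ and each positive $h\in\mathcal H$, rescale space by $\sqrt{2\theta_1/h}$. This turns $\ell_h(\cdot,y)/h$ into $T\ell(\cdot,y)$ and $\kappa$ into $\kappa h/(2\theta_1)$. Apply Theorem 2.4 with accuracy $\varepsilon/(4\bar h)$ and confidence parameter

$$\delta'=\frac{\varepsilon\delta}{4D|\mathcal Y||\mathcal H|\bar h\overline W}.$$

Let $N$ be the union of the exceptional sets, so $\mu(N)\le\delta$. For $(X,Y)\sim\mathbb P_0$, let $\hat F_h$ be $h$ times the corresponding output, with $\hat F_0=0$. Except with probability $D|\mathcal Y|\delta'$, we have $(\ell^N)_h-\varepsilon/4\le\hat F_h\le\ell_h$. By (A.11),

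$$\mathcal E((\ell^N)_h)-\varepsilon/2\le\mathcal E(\hat F_h)\le\mathcal E(\ell_h)+\varepsilon/4 .$$

Evaluate $\mathcal E$ on the empirical law of $C(\bar h\overline W/\varepsilon)^2\log(2|\mathcal H|/\delta)$ independent copies of $\hat F_h$, and call the result $\hat{\mathcal E}_h$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-\delta$ all these values are within $\varepsilon/4$ of $\mathcal E(\hat F_h)$. Then $\widehat{\mathfrak R}(r)=\max_{h\in\mathcal H}\{hr-\hat{\mathcal E}_h\}$ satisfies (2.1). ∎

### A.7 Proof of Corollary 2.8

Rescale so that $\rho=\frac12$, and let $\kappa$ now denote the rescaled curvature, which is $4\kappa\rho^2$ in the original units. Put

$$\rho_1=(1-\tfrac\varepsilon2)\rho,\quad\rho_2=(1-\varepsilon)\rho,\quad\varepsilon_2=2(\rho_1^2-\rho_2^2),\quad\delta_2=\frac{\varepsilon}{4D|\mathcal Y|^2},\quad M=\frac4{\varepsilon_2\delta_2}.$$

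Apply Theorem 2.4 to each $g_y=\mathbf 1\{f\ne y\}$ with accuracy $(\rho^2-\rho_1^2)/2$. Choose the confidence parameter so that the failure probability under $\mathbb P_0$ is at most $\varepsilon/4$, and so that the union $N$ of the exceptional sets has $\mu(N)<\min(\delta,e^{-\kappa/4}/M)$.

Flag $(x,y)$ when the output exceeds $1-\rho^2/2$. Barring failure, a flagged point has $\operatorname{dist}(x,\{f\ne y\})<\rho$, and an unflagged point lies in

$$A_y=\{x:\operatorname{dist}(x,\{f\ne y\}\setminus N)\ge\rho_1\}.$$

For $y\ne y'$, apply Lemma A.1 with $f_0=\mathbf 1_{A_y^c}$, $f_1=2\rho_1^2\mathbf 1_{A_{y'}}$ and parameters $\varepsilon_2,\delta_2$. The second alternative would give an $M$-regular plan on pairs in $A_y\times A_{y'}$ at distance less than $2\rho_1$. Their midpoints all lie in $N$, which contradicts the density bound of Lemma A.2.

So there is a set $N'$ with $\mathbb P_0(X\in N')\le\varepsilon/4$ such that the sets $A_y\setminus N'$ are pairwise at least $2\rho_2$ apart. Set $f'=y$ on the open $\rho_2$-neighborhood of $A_y\setminus N'$, and $f'=f$ elsewhere. Then $f'=f$ outside $N$, and

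$$\mathrm{Adv}_{\rho_2}(f')-\varepsilon/2\le\mathbb P(\text{flag})\le\mathrm{Adv}_\rho(f)+\varepsilon/4 .$$

Take $\widehat A$ to be the frequency of flags among $C\varepsilon^{-2}\log(2/\delta)$ samples. ∎

### A.8 Proof of Corollary 2.9

This is the Alexandrov–Bakelman–Pucci argument. Fix $y$ and $h>0$, and put $c=h/(2\theta_1)$. The supremum defining $\ell_h(x,y)$ is attained, and every maximizer $z$ satisfies

$$x=z-c\nabla\ell(z),\qquad I-c\nabla^2\ell(z)\succeq0,\qquad|x-z|^2\le2c.$$

At such a point, $\det(I-c\nabla^2\ell)\le e^{-c\Delta\ell}$ and $-V(x)\le-V(z)+c\langle\nabla V(z),\nabla\ell(z)\rangle+\kappa c$. By the area formula, the points $x$ with a maximizer in $N$ have $\mu$-measure at most $e^{c(\Lambda+\kappa)}\mu(N)$. At all other points, $(\ell^N)_h=\ell_h$. By (A.10) and (A.11),

$$\mathfrak R_{\bar h}(\ell^N,r)\le\mathfrak R_{\bar h}(\ell,r)+\bar h\,\overline W D|\mathcal Y|\,e^{\bar h(\Lambda+\kappa)/(2\theta_1)}\mu(N).$$

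Run Theorem 2.2 with $\delta$ small enough that the last term is at most $\varepsilon$. ∎

## B Pseudo-code for Algorithms

**Algorithm 1 (Multiscale test).** The input is $H$ and oracles $\Xi_0,\dots,\Xi_J$ on $\mathbb R^k$. Set $n=\lceil e^{10H}\rceil$, $K=ne^{907H}$, and initialize the list $\mathcal C=(0)$. For $j=0,\dots,J$:

1. Let $\bar\gamma$ be the uniform mixture of $\mathcal N(c,I)$ over $c\in\mathcal C$. Put $\bar L=|\mathcal C|^{-1}\sum_cL_c$ and $\omega(\zeta)=\min\{\Xi_j(\zeta)/\bar L(\zeta),K\}$.
2. Estimate $m=\mathbb E_{\bar\gamma}\omega$ by a sample mean. If the estimate exceeds $e^H+1$, **accept**. Otherwise, if $j=J$, **reject**.
3. Repeat the following $n$ times, and replace $\mathcal C$ by the recorded points.
   - Propose $\zeta_1\sim\bar\gamma$ and keep it with probability $\omega(\zeta_1)/K$, until a proposal is kept.
   - Draw $\tau$ uniformly from $[0,\frac12]$, and draw $\zeta_\tau\sim\mathcal N(\tau\zeta_1,\tau(1-\tau)I)$.
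   - Using fresh sample means, compute an estimate $\hat b$ of
     $$b_\tau=\frac{\bar{\mathbb E}[\omega(\zeta)(\zeta-\zeta_\tau)\mid\zeta_\tau]}{(1-\tau)\,\bar{\mathbb E}[\omega(\zeta)\mid\zeta_\tau]}.\tag{B.1}$$
     Under $\bar{\mathbb E}$, a center $c\in\mathcal C$ is chosen with probability proportional to $e^{\langle c,\zeta_\tau\rangle-\tau|c|^2/2}$, and then $\zeta\sim\mathcal N(\zeta_\tau+(1-\tau)c,(1-\tau)I)$.
   - Record the projection of $2\hat b$ onto the centered ball of radius $2^{j+1}\sqrt H$.

Every sample mean and every rejection loop has a budget of $(ke^H)^C$ draws. If a loop exhausts its budget or a denominator vanishes, record $0$.

**Algorithm 2 (The inner problem).** The input is $x,\varepsilon,\delta,\kappa$ and query access to $g$.

1. Set $H=C_1(1+\kappa+\log\frac1{\varepsilon\delta})$ for a large absolute constant $C_1$. Put $H'=H+4$ and $k=\lceil e^{12H}\rceil$.
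2. Put $\alpha_j=2^j\sqrt{1+\kappa}$ and $t_j=1/(1+\alpha_j^2)$. Let $J$ be the first index with $t_J\le\varepsilon/(24H')$.
3. Draw one $d\times k$ standard Gaussian matrix $G$.
4. For each $\lambda\in[0,1]\cap\frac\varepsilon4\mathbb Z$, run Algorithm 1 with parameter $H'$ and oracles
   $$\Xi_j(\zeta)=\exp\Big(\big[g\big(Z_{\alpha_j}(x,G\zeta/|\zeta|)\big)-\lambda\big]/t_j\Big).$$
5. Output the largest accepted $\lambda$, or $0$ if none is accepted.
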